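\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\CR}{\mathrm{CR}}

\begin{document}

\title{Unbounded Gains from Interaction in Multi-User Distillation of Common Randomness and Entanglement from Pure States}
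\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For classical multi-user sources without an eavesdropper's side information, one round of simultaneous public messages suffices to distill common randomness (CR) and secret key at the optimal rate. Salek and Winter [IEEE Trans. Inf. Theory 68(2):976--988, 2022] extended this omniscience protocol to quantum states and to the distillation of Greenberger--Horne--Zeilinger (GHZ) states from pure states, and left open what further rounds can add. We show that, if the number of parties and their dimensions may grow, no fixed number of rounds achieves any fixed fraction of the GHZ capacity of all pure states. For every $r$ and $\varepsilon>0$ we construct an explicit pure state, one copy of which is converted exactly into a GHZ state at the optimal rate in $r+1$ rounds, while $r$-round protocols on arbitrarily many copies achieve at most $\varepsilon$ times this rate. The same holds for secret key and CR. For fixed $r$, the number of parties is polynomial in $1/\varepsilon$. More generally, every finite nondecreasing sequence in $[0,1]$ is, to arbitrary accuracy, the normalised sequence of bounded-round capacities of some pure state. In particular, the omniscience lower bound misses the GHZ capacity by an unbounded factor even after regularisation. The proof eliminates one round at a time, using a many-copy no-cloning lemma for superpositions with random phases.
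\end{abstract}

\section{Introduction and preliminaries}
\label{sec:intro}

Distillation from pure states has so far needed very little conversation. Bipartite entanglement concentration requires no communication \cite{BBPS}, and even for a single copy one message is as good as many \cite{LoPopescu}. The classical counterpart of a multipartite pure state is a source about which the eavesdropper has no prior information. For such sources, Csisz\'ar and Narayan \cite{CN} proved that it is optimal for every party to broadcast a single hash of its data, after which everybody can reconstruct everything. This is called \emph{communication for omniscience}.

Salek and Winter \cite{SW} developed the quantum version of that protocol. Party $i\in[m]$ applies an instrument with classical output $X_i$ and quantum output $A_i'$, and broadcasts a hash of $X_i$. This yields common randomness (CR) at the net rate
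\begin{equation}
\label{eq:CO}
 H(X_{[m]})-\min\Bigl\{\sum_i R_i:\ \sum_{i\in I}R_i\ge S(X_I|X_{[m]\setminus I}A_j')\ \text{ for all } j\in[m],\ I\subseteq[m]\setminus j\Bigr\}.
\end{equation}
For a pure state $\psi$ and pure instruments, they showed that (\ref{eq:CO}) is also a lower bound on the capacity $C_{\GHZ}(\psi)$ for distilling Greenberger--Horne--Zeilinger (GHZ) states by local operations and classical communication (LOCC). It contains the earlier bounds of \cite{VC,SVW}. Recently, Sun \cite{Sun} proved that the omniscience rate is the capacity of every network of independent GHZ states, and the corresponding result for networks of bipartite pure states also appears in \cite{SE,IRT}. The basic upper bound for general states is \cite{BPRST}
\begin{equation}
\label{eq:cut}
 C_{\GHZ}(\psi)\le\min_{\emptyset\ne I\subsetneq[m]}S(A_I)_\psi .
\end{equation}

At the end of \cite{SW}, the authors express the expectation that interactive protocols do better in general. To our knowledge this has not been established for the asymptotic GHZ rate of a pure state. The converses of \cite{BPRST,Sun,SE,IRT} hold for all LOCC protocols, so they cannot distinguish numbers of rounds. The known separations concern other settings. For mixed bipartite states, two-way communication improves on one-way communication in the distillation of entanglement \cite{BDSW} and of CR \cite{Wilde}. For single copies, many rounds can be necessary in random-party distillation \cite{Chitambar,LGC} and in exact transformations of mixed states \cite{CH}. Closest to our subject, \cite{SW2} gives a mixed state for which the omniscience key rate is half of what another one-round protocol achieves.

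Here we prove that interaction helps for pure states, that each additional round can help, and that it can do so by an arbitrarily large factor. Theorem~\ref{thm:main} says more: when the number of parties is unrestricted, the capacities with $0,1,\dots,r$ rounds obey, up to an arbitrarily small error, no constraint other than monotonicity.

The construction is in the spirit of pointer chasing \cite{NW} and of locking \cite{DHLST}. A GHZ state is hidden by local unitaries, whose description is hidden by further local unitaries, and so on. The difficulty comes from purity. The descriptions are in superposition, so they are not random inputs on which one can condition. The parties can erase them by measurement, which converts them into entanglement, and can use that entanglement to open the locks on other copies by teleportation. To defeat this we arrange the parties in a tree in which each lock covers many subtrees. We then show that, whatever the parties did before the lock above it was opened, the coherence of a lock is of substantial use to only a small fraction of these subtrees.

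Section~\ref{sec:rounds} contains the definitions and the main theorem. In Section~\ref{sec:trees} we construct the tree states and carry out the round elimination, and in Section~\ref{sec:proof} we deduce the theorem. The statement about coherence is a self-contained lemma, proved in the Appendix. We close with an example and open questions in Section~\ref{sec:end}.

\medskip
\textbf{Notation.} Hilbert spaces are finite-dimensional, measurements have finitely many outcomes, $\log$ is binary and $[m]=\{1,\dots,m\}$. We write $\ket{\Gamma_m}=(\ket{0}^{\ox m}+\ket{1}^{\ox m})/\sqrt2$. Vectors need not be normalised, and we often omit the ket symbol. For a vector $\omega$ and a tensor factor $H$, the partial trace of $\proj{\omega}$ over all other factors is $\omega^H$. For an operator $L$ whose domain has dimension $D$ we put $\nu(L)=\Tr L^\dagger L/D$. Expectations over finite sets refer to the uniform distribution.

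\section{Distillation with a bounded number of rounds}
\label{sec:rounds}

There are $m$ parties who share $n$ copies of a pure state $\ket{\psi}^{A_1\ldots A_m}$ and can use a public broadcast channel of unlimited capacity. They share no other resource.

\medskip
\begin{definition}[$j$-round protocol]
In one \emph{round}, all parties simultaneously apply instruments to their quantum memories and broadcast the outcomes. The instruments may depend on the messages of earlier rounds. A \emph{$j$-round protocol} consists of $j\ge0$ rounds followed by local operations that depend on the whole transcript $U\in\cU$.
\end{definition}

\medskip
The non-interactive protocols of \cite{SW,SW2} are those with $j=1$. A party can keep whatever it would have discarded, so we assume that each outcome of an instrument has a single Kraus operator. The rounds then act on the branch $U=u$ by a product operator $\bigotimes_iE_{i,u}$.

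\medskip
\begin{definition}[Bounded-round capacities]
Each of the following is the supremum of the asymptotic rates of $j$-round protocols on $\psi^{\ox n}$ whose error $\epsilon_n$ tends to $0$.
\begin{enumerate}
\item $C^{(j)}_{\GHZ}(\psi)$: the output has fidelity $\bra{\Gamma_m}^{\ox k}\rho\ket{\Gamma_m}^{\ox k}\ge1-\epsilon_n$, and the rate is $k/n$.
\item $C^{(j)}_S(\psi)$ (secret key): the parties output $K_1,\dots,K_m\in\cK$, which all agree with probability at least $1-\epsilon_n$. The pair $(K_1,U)$ is within total variation distance $\epsilon_n$ of a pair in which $K_1$ is uniform and independent of $U$. The rate is $\frac1n\log|\cK|$.
\item $D^{(j)}_{\CR}(\psi)$ (distillable CR): the outputs agree with probability at least $1-\epsilon_n$, and $K_1$ is within distance $\epsilon_n$ of uniform. The rate is $\frac1n\log(|\cK|/|\cU|)$, so that the communication is subtracted.
\end{enumerate}
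The capacity $C_{\GHZ}(\psi)$ is defined as in 1), with no restriction on the number of rounds.
\end{definition}

\medskip
\begin{theorem}
\label{thm:main}
For every integer $r\ge0$ there is a constant $\kappa_r$ with the following property. Let $0\le\alpha_0\le\dots\le\alpha_r\le1$ and $0<\varepsilon<1$. Then there are an integer $d\ge3$ and a pure state $\psi$ of $m\le(2/\varepsilon)^{\kappa_r}$ parties such that:
\begin{enumerate}
\item In $r+1$ rounds, one copy of $\psi$ can be converted exactly and with certainty into $d^{-1/2}\sum_{z}\ket{z}^{\ox m}$, and
\[
 C^{(r+1)}_{\GHZ}(\psi)=C_{\GHZ}(\psi)=\min_{\emptyset\ne I\subsetneq[m]}S(A_I)_\psi=\log d .
\]
\item For $j=0,\dots,r$, each of $C^{(j)}_{\GHZ}(\psi)$, $C^{(j)}_S(\psi)$ and $D^{(j)}_{\CR}(\psi)$ lies between $\alpha_j\log d$ and $(\alpha_j+\varepsilon)\log d$. For $j=r+1$ all three are at least $\log d$.
\item For $j=0,\dots,r$ and all $n,k$, the output of any $j$-round protocol on $\psi^{\ox n}$ has fidelity at most
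\[
 4m\,d^{(\alpha_j+\varepsilon)n}\,2^{-k}+6m\,d^{-n}
\]
with $\Gamma_m^{\ox k}$.
\end{enumerate}
\end{theorem}

\medskip
The proof occupies Sections~\ref{sec:trees} and~\ref{sec:proof}. Taking all $\alpha_j=0$ gives a gap of a factor $1/\varepsilon$ between $r$ and $r+1$ rounds, with an exponential strong converse for GHZ distillation. The case $r=1$ has the following consequence.

\medskip
\begin{corollary}
\label{cor:CO}
For every $\varepsilon>0$ there is a pure state $\psi$ with $C_{\GHZ}(\psi)>0$ such that, for all $n$ and all local instruments applied to $\psi^{\ox n}$, the expression (\ref{eq:CO}) is at most $\varepsilon n\,C_{\GHZ}(\psi)$.
\end{corollary}

\begin{IEEEproof}
By \cite[Sec.~II]{SW}, the expression (\ref{eq:CO}) is a net CR rate achieved by one-round protocols on blocks $\psi^{\ox n}$. It is therefore at most $nD^{(1)}_{\CR}(\psi)$. Apply Theorem~\ref{thm:main} with $r=1$ and $\alpha_0=\alpha_1=0$.
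\end{IEEEproof}

\section{Tree states and round elimination}
\label{sec:trees}

Fix $r$ and $\delta=\varepsilon/2$. Starting from $c_0=\delta$ and $b_0=p_0=m_0=1$, define for $h=0,\dots,r$
\begin{equation}
\label{eq:parameters}
\begin{gathered}
 g_h=\lceil 24p_h/c_h\rceil,\qquad q_h=\lceil 2(p_h+1)/c_h\rceil,\qquad c_{h+1}=\frac1{4g_h^2},\\
 m_{h+1}=1+g_hq_hm_h,\qquad b_{h+1}=p_h+g_hq_hb_h,\qquad p_{h+1}=7b_{h+1}.
\end{gathered}
\end{equation}
The $c_h$ decrease. All the integers in (\ref{eq:parameters}), and the $1/c_h$, are bounded by polynomials in $1/\delta$ that depend only on $r$. After these numbers are fixed we choose $d=3^\ell$, with $\ell$ sufficiently large in terms of $r$ and $\delta$.

A tree of height $h$ will consist of $m_h$ parties of total dimension $d^{b_h}$. It carries unit vectors $\phi^h_{\theta,z}$, where $z\in\FF_d$ is the hidden value and $\theta$ ranges over a set $\Theta_h$ of \emph{locks}, with
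\begin{equation}
\label{eq:size}
 d\le|\Theta_h|\le d^{p_h}.
\end{equation}
For each power $D\geq 3$ of $3$ we fix a unitary $2$-design on $\CC^D$ with at most $D^5$ elements (Lemma~\ref{lem:design}).

\medskip
\begin{definition}[Tree states]
\label{def:tree}
A tree of height $0$ is a single party, called a \emph{leaf}, with Hilbert space $\CC^d$. We put $\Theta_0=\FF_d$ and $\phi^0_{\theta,z}=\ket{\theta+z}$.

A tree of height $h+1$ consists of a \emph{root} of dimension $D=d^{p_h}$ and of $g_hq_h$ disjoint subtrees of height $h$. Identify $\Theta_h$ with a subset of $\FF_D$, and let $\chi$ be a nontrivial additive character of $\FF_D$. A lock $\theta\in\Theta_{h+1}$ consists of a design element $W_i$ for every party $i$ of the tree, together with a pair $(\gamma,\gamma')\in\FF_D^2$. With $W=\bigotimes_iW_i$ and $s_x=\chi(\gamma x+\gamma'x^2)$, set
\begin{equation}
\label{eq:tree}
 \phi^{h+1}_{\theta,z}=\frac{W}{\sqrt{|\Theta_h|}}\sum_{x\in\Theta_h}s_x\,\ket{x}^{\mathrm{root}}\ox\bigl(\phi^h_{x,z}\bigr)^{\ox g_hq_h}.
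\end{equation}
For $\theta\in\Theta_h^n$ and $z\in\FF_d^n$ we write $\phi^h_{\theta,z}=\bigotimes_{t=1}^n\phi^h_{\theta_t,z_t}$.
\end{definition}

\medskip
The bound (\ref{eq:size}) is preserved, because $d\le|\Theta_{h+1}|\le d^{5b_{h+1}+2p_h}\le d^{p_{h+1}}$. For uniform $(\gamma,\gamma')$, the phases have the following property:
\begin{equation}
\label{eq:phases}
 |s_x|=1,\quad\text{and the random variables } s_x\overline{s_y}\ (x\ne y)\text{ are orthonormal with mean }0.
\end{equation}
Indeed, $s_x\overline{s_y}$ is the nontrivial character of $\FF_D^2$ indexed by $(x-y,x^2-y^2)$. In odd characteristic this index determines $x$ and $y$.

Parties who know the lock of a tree of height $h$ can pass $z$ to its leaves in $h$ rounds, by publishing one level of locks per round. We shall show that with one round fewer, the leaves cannot all tell their systems from noise. To formulate this, we compare the protocol with a run on a product reference state. Such comparisons underlie the converses of \cite{TW,Sun,SE}. Here each leaf has its own test, so that we may disregard any subtrees we like.

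\medskip
\begin{definition}[Tests]
\label{def:test}
Fix $n$ and put $\eta=d^{-\delta n}$. Consider a set of parties, some of which are designated as leaves, and a tuple $\beta=(\beta_i)$ of positive semidefinite operators on their spaces. A \emph{$j$-round test for $\beta$} consists of $j$ rounds, with overall Kraus operators $\bigotimes_iE_{i,u}$, after which each leaf $i$ accepts according to an effect $0\le T_{i,u}\le\1$. We require
\begin{equation}
\label{eq:test}
 \Tr\bigl[T_{i,u}E_{i,u}\beta_iE_{i,u}^\dagger\bigr]\le\eta\Tr\bigl[E_{i,u}\beta_iE_{i,u}^\dagger\bigr]\qquad\text{for all leaves $i$ and all $u$.}
\end{equation}
Let $0\le M\le\1$ be the effect, on the initial space, of the event that all leaves accept. We denote by $V_j(\omega|\beta)$ the supremum of $\bra{\omega}M\ket{\omega}$ over all such tests.
\end{definition}

\medskip
For a product operator $L=\bigotimes_iL_i$ we abbreviate the tuples $(L_iL_i^\dagger)$ and $(L_i\beta_iL_i^\dagger)$ by $LL^\dagger$ and $L\beta L^\dagger$. Multiplying a $\beta_i$ by a positive number does not change $V_j$.

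\medskip
\begin{lemma}
\label{lem:value}
\begin{enumerate}
\item $V_j(\cdot|\beta)^{1/2}$ is a seminorm, and $V_j(\omega|\beta)\le\|\omega\|^2$.
\item For $j\ge1$ we have $V_j(\omega|\beta)=\sup\sum_uV_{j-1}(E_u\omega|E_u\beta E_u^\dagger)$, where the supremum is over single rounds $(E_u)$.
\item If $\omega$ and $\omega'$ belong to disjoint sets of parties, then $V_j(\omega\ox\omega'|\beta,\beta')\le V_j(\omega|\beta)V_j(\omega'|\beta')$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The set of tests does not depend on $\omega$, and $V_j(\omega|\beta)^{1/2}=\sup_M\|M^{1/2}\omega\|$. This gives 1). A $j$-round test is a first round followed, for each outcome $u$, by a $(j-1)$-round test for $E_u\beta E_u^\dagger$. This gives 2). Claim 3) is immediate for $j=0$. It follows for larger $j$ by induction and 2), since a single round is the product of a round of the first set of parties and a round of the second.
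\end{IEEEproof}

\medskip
In the next theorem, $L$ stands for everything the parties have done before learning the lock. Its factors are arbitrary linear maps with arbitrary output spaces. The test that follows may depend on the lock in any way.

\medskip
\begin{theorem}[Round elimination]
\label{thm:elimination}
Let $d$ be sufficiently large in terms of $r$ and $\delta$. For all $1\le h\le r+1$, all $n$, all $z\in\FF_d^n$, and every operator $L=\bigotimes_iL_i$, where $L_i$ acts on the $n$ systems of party $i$ in a tree of height $h$,
\begin{equation}
\label{eq:elimination}
 \EE_{\theta\in\Theta_h^n}\,V_{h-1}\bigl(L\phi^h_{\theta,z}\,\big|\,LL^\dagger\bigr)\le d^{-c_hn}\,\nu(L).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $h=0,\dots,r$ we prove (\ref{eq:elimination}) at height $h+1$, assuming it at height $h$ if $h\ge1$. Write $c,g,q$ for $c_h,g_h,q_h$, and $N=|\Theta_h|$. By (\ref{eq:parameters}) and (\ref{eq:size}),
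\begin{equation}
\label{eq:choice}
 N^{3/g}\le d^{c/8},\qquad Nd^{-cq/2}\le d^{-1},\qquad N\ge d .
\end{equation}
The claim is trivial if some $L_i=0$, so by homogeneity we may assume $\nu(L_i)=1$ for all $i$. We write $V_h(\cdot)$ for $V_h(\cdot|LL^\dagger)$.

\emph{Step 1: splitting the state.} A random $\theta\in\Theta_{h+1}^n$ consists of a unitary $W$, which is a product over parties and copies, and of independent phase vectors $s_1,\dots,s_n$. Fix $W$ until Step 4. For $x\in\Theta_h^n$ put
\[
 w_x=LW\Bigl(\ket{x}\ox(\phi^h_{x,z})^{\ox gq}\Bigr).
\]
This is a product of a vector of the root and of the vectors $w_{v,x}=L_vW_v\phi^h_{x,z}$ of the subtrees $v$, where $L_v,W_v$ are the factors of $L,W$ on $v$. Divide the subtrees into $g$ groups $J_1,\dots,J_g$ of $q$ subtrees each. Let $H_a$ be the output space of $L$ on $J_a$, and $H_0$ that on the root. With an auxiliary register $R$, define
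\[
 \Omega=N^{-n/2}\sum_x\ket{x}^R\ox w_x,\qquad
 \omega=L\phi^{h+1}_{\theta,z}=N^{-n/2}\sum_xs_{1,x_1}\cdots s_{n,x_n}\,w_x .
\]
By (\ref{eq:phases}), Lemma~\ref{lem:split} of the Appendix applies. Together with (\ref{eq:choice}), it gives a decomposition $\omega=\omega_0+\omega_1+\dots+\omega_g$, depending on the phases, such that
\begin{align}
 \omega_a^{H_a}&\le\Lambda\,\Omega^{H_a}\quad(a\in[g]),\qquad\text{where }\Lambda=2^{(4g+3)n}d^{cn/8},\label{eq:dominated}\\
 \EE_s\|\omega_0\|^2&\le2^{(4g+3)n}d^{-n/(3g^2)}\|\Omega\|^2.\label{eq:remainder}
\end{align}

\emph{Step 2: the first round of a test is blind to $x$.} Fix the phases, an index $a\in[g]$, and an $h$-round test for $LL^\dagger$ with effect $M$. We define a function $f_v\ge0$ on $\Theta_h^n$ for each $v\in J_a$.

If $h\ge1$, let $(E_{v,u})_u$ be the first round of the test restricted to the parties in $v$, and set
\[
 f_v(x)=\sum_uV_{h-1}\bigl(E_{v,u}w_{v,x}\,\big|\,E_{v,u}L_vL_v^\dagger E_{v,u}^\dagger\bigr).
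\]
The operators $E_{v,u}L_vW_v$ are products over parties and do not depend on $x$. Applying the induction hypothesis to each of them gives
\[
 \EE_xf_v(x)\le d^{-cn}\sum_u\nu(E_{v,u}L_vW_v)=d^{-cn}.
\]
If $h=0$, then $v$ is a leaf with an acceptance effect $T_v$, and we set $f_v(x)=\bra{w_{v,x}}T_v\ket{w_{v,x}}$. The vectors $W_v\ket{x+z}$ form an orthonormal basis, so (\ref{eq:test}) gives $\EE_xf_v(x)=d^{-n}\Tr T_vL_vL_v^\dagger\le\eta=d^{-cn}$.

In both cases, Markov's inequality shows that the set
\[
 \cB=\bigl\{x: f_v(x)>d^{-cn/2}\text{ for some }v\in J_a\bigr\}
\]
has density $|\cB|/N^n\le q\,d^{-cn/2}$. Write $w_x=w_x'\ox w_x''$, where $w_x'=\bigotimes_{v\in J_a}w_{v,x}\in H_a$. For any vector $\xi$ of the parties outside $J_a$ and any $x\notin\cB$,
\begin{equation}
\label{eq:goodx}
 \bigl\|M^{1/2}(w_x'\ox\xi)\bigr\|^2\le\|\xi\|^2\prod_{v\in J_a}f_v(x)\le d^{-cqn/2}\|\xi\|^2 .
\end{equation}
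For $h=0$ the first inequality is immediate. For $h\ge1$, condition on the outcome of the first round, bound the remaining test by $V_{h-1}$, apply parts 3) and 1) of Lemma~\ref{lem:value}, and sum over the outcomes.

\emph{Step 3: the value of $\omega_a$.} By (\ref{eq:dominated}) and Lemma~\ref{lem:douglas}, we have $\omega_a=\sqrt\Lambda\,(\1^{H_a}\ox\Xi)\,\Omega$ for a contraction $\Xi$ from $R\ox\bigotimes_{a'\ne a}H_{a'}$ to $\bigotimes_{a'\ne a}H_{a'}$. Thus
\[
 \omega_a=\sqrt\Lambda\,N^{-n/2}\sum_xw_x'\ox\xi_x,\qquad\xi_x=\Xi\bigl(\ket{x}\ox w_x''\bigr),\qquad\|\xi_x\|\le\|w_x''\|.
\]
Let $\omega_a^{\rm bad}$ and $\omega_a^{\rm good}$ be the parts of this sum with $x\in\cB$ and $x\notin\cB$. Put $Z=\EE_x\|w_x\|^4$ and $Z_a=\EE_x\|w_x''\|^2$.

Before $\Xi$ is applied, the terms with different $x$ are orthogonal on $R$. Hence, by Cauchy--Schwarz,
\[
 \|\omega_a^{\rm bad}\|^2\le\Lambda N^{-n}\sum_{x\in\cB}\|w_x\|^2\le\Lambda\,d^{-cn/4}\sqrt{qZ}.
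\]
For the other part we use the triangle inequality, (\ref{eq:goodx}) and (\ref{eq:choice}):
\[
 \bigl\|M^{1/2}\omega_a^{\rm good}\bigr\|^2\le\Lambda N^{-n}d^{-cqn/2}\Bigl(\sum_x\|w_x''\|\Bigr)^2\le\Lambda N^nd^{-cqn/2}Z_a\le\Lambda\,d^{-n}Z_a .
\]
Neither bound depends on the test or on the phases. Since $c\le1$, we conclude that
\begin{equation}
\label{eq:piece}
 V_h(\omega_a)\le2\cdot2^{(4g+3)n}d^{-cn/8}\bigl(\sqrt{qZ}+Z_a\bigr).
\end{equation}

\emph{Step 4: averaging.} By Lemma~\ref{lem:value}, $V_h(\omega)\le(g+1)\bigl(\|\omega_0\|^2+\sum_{a=1}^gV_h(\omega_a)\bigr)$. By Lemma~\ref{lem:design},
\[
 \EE_W\|\Omega\|^2=\EE_WZ_a=1,\qquad\EE_WZ\le3^{m_{h+1}n}.
\]
Insert (\ref{eq:remainder}) and (\ref{eq:piece}), and use $c/8\ge1/(3g^2)$. This gives
\[
 \EE_\theta V_h(\omega)\le(g+1)\,2^{(4g+3)n}\Bigl[1+2g\bigl(\sqrt q\,3^{m_{h+1}n/2}+1\bigr)\Bigr]d^{-n/(3g^2)}\le B_h^n\,d^{-n/(3g^2)},
\]
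with a constant $B_h$ that depends only on $g$, $q$ and $m_{h+1}$. In particular $B_h$ is independent of $d$ and $n$. If $d\ge B_h^{12g^2}$, the right hand side is at most $d^{-n/(4g^2)}=d^{-c_{h+1}n}$. There are $r+1$ such conditions on $d$, and all of them hold for large $\ell$.
\end{IEEEproof}

\medskip
\begin{remark}
The two branching numbers have different purposes. A large number $g$ of groups makes the factor $\Lambda$ too small to compensate for the rarity of the values $x\in\cB$ that the first round has guessed. A large group size $q$ makes the failure probability for the other values small enough to survive constructive interference among all $N^n$ of them.
\end{remark}

\section{Distillation from a forest of tree states}
\label{sec:proof}

We now define the state of Theorem~\ref{thm:main}. Take $\ell\ge1/\delta$ large enough for Theorem~\ref{thm:elimination}. Identify $\FF_d$ with $\FF_3^\ell$, put $\ell_j=\lceil\alpha_j\ell\rceil$, and let $y_j(z)$ consist of the first $\ell_j$ digits of $z$.

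The parties are those of $Q=\lceil3/c_{r+1}\rceil$ disjoint trees of each height $h=1,\dots,r+1$. Their number $m=Q\sum_{h=1}^{r+1}m_h$ is at most $(2/\varepsilon)^{\kappa_r}$ for a suitable $\kappa_r$. Fix an arbitrary lock $\theta_h\in\Theta_h$ for each height. For $z\in\FF_d$, let $\psi_z$ be the tensor product of the following states:
\begin{itemize}
\item the state $\phi^h_{\theta_h,z}$ on each tree of height $h$;
\item an additional register $\ket{z}$ for each party that is not a leaf;
\item an additional register $\ket{y_{h-1}(z)}$ for each leaf of each of the $Q$ trees of height $h$.
\end{itemize}
These vectors are orthonormal, and we set
\begin{equation}
\label{eq:state}
 \ket{\psi}=\frac1{\sqrt d}\sum_{z\in\FF_d}\ket{\psi_z}.
\end{equation}
For $z\in\FF_d^n$, both $\psi_z$ and $y_j(z)$ are understood copy by copy. All three converses follow from the next lemma, which says that for each transcript the parties can agree only on a short list of values.

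\medskip
\begin{lemma}
\label{lem:list}
Let $0\le j\le r$, and consider a $j$-round protocol on $\psi^{\ox n}$ that ends with local measurements with outcomes $K_1,\dots,K_m\in\cK$. There are sets $\cL_u\subseteq\cK$ with $|\cL_u|\le\Delta:=2m\,d^{(\alpha_j+\varepsilon)n}$ such that
\[
 \Pr\{K_1=\dots=K_m\notin\cL_U\}\le3m\,d^{-n}.
\]
\end{lemma}

\begin{IEEEproof}
In this proof only the leaves of the $Q$ trees of height $j+1$ are designated as leaves. Let $y$ be a value of their additional registers in the $n$ copies, and put $\beta_i=\1\ox\proj{y}$. If $(T_{i,u,\kappa})_{\kappa\in\cK}$ is the final measurement of leaf $i$, define the weight
\[
 \pi_{u,y}(\kappa)=\sum_{\text{leaves }i}\frac{\Tr\bigl[T_{i,u,\kappa}E_{i,u}\beta_iE_{i,u}^\dagger\bigr]}{\Tr\bigl[E_{i,u}\beta_iE_{i,u}^\dagger\bigr]},
\]
with $0/0=0$. The total weight is at most $m$. Hence the set $\cL_{u,y}=\{\kappa:\pi_{u,y}(\kappa)>\eta/2\}$ has at most $2m/\eta$ elements. Let $\cL_u=\bigcup_y\cL_{u,y}$. There are $3^{\ell_jn}\le d^{(\alpha_j+\delta)n}$ values of $y$, so $|\cL_u|\le\Delta$.

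Distribute the elements of $\cK\setminus\cL_{u,y}$ into bins, closing a bin as soon as its weight exceeds $\eta/2$. Every bin has weight at most $\eta$. After adding empty bins, we have exactly $\lfloor2m/\eta\rfloor+1\le3m\,d^n$ numbered bins for each pair $(u,y)$.

Fix $z\in\FF_d^n$ and a bin number, and put $y=y_j(z)$. Let each leaf accept if its output is in the bin with that number for $(U,y)$. This is a $j$-round test, because the bound on the weight implies (\ref{eq:test}). The state $\psi_z$ is a product over the trees. By Lemma~\ref{lem:value}, it passes the test with probability at most
\[
 V_j\bigl(L\phi^{j+1}_{\theta,z}\,\big|\,LL^\dagger\bigr)^Q,
\]
where $\theta=(\theta_{j+1},\dots,\theta_{j+1})$, and $L$ is the product isometry that appends the additional registers of one tree in their fixed states. For a leaf, $L_iL_i^\dagger=\beta_i$.

By (\ref{eq:tree}), changing $\theta$ amounts to applying local unitaries to the original registers of the tree, since the phases are a diagonal unitary of the root. These unitaries leave each $L_iL_i^\dagger$ invariant. Therefore the value $V_j$ above is the same for all $\theta\in\Theta_{j+1}^n$, and equals its average. As $\nu(L)=1$, Theorem~\ref{thm:elimination} bounds the probability of passing by $d^{-c_{j+1}Qn}\le d^{-3n}$.

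Let $M$ be the effect of the event $\{K_1=\dots=K_m\notin\cL_U\}$. It does not depend on $z$. If this event occurs, then all leaves accept for some bin number, so $\bra{\psi_z}M\ket{\psi_z}\le3m\,d^{-2n}$ for every $z$. Finally, $\psi^{\ox n}=d^{-n/2}\sum_z\psi_z$, and the triangle inequality gives $\|M^{1/2}\psi^{\ox n}\|^2\le d^n\cdot3m\,d^{-2n}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Achievability.} Suppose that the lock of a tree of height $h+1$ is publicly known. Its parties undo $W$, and its root measures $x$ and broadcasts it. By (\ref{eq:tree}), the outcome is uniform and its amplitude does not depend on $z$, so the superposition over $z$ is undisturbed. Each subtree is left in the state $\phi^h_{x,z}$, with a public lock $x$. Thus $h$ rounds open a tree of height $h$: every leaf then holds $\ket{x+z}$ with $x$ known, and subtracts $x$.

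In $r+1$ rounds all trees are opened. Each leaf resets its additional register using its copy of $z$, and the result is exactly $d^{-1/2}\sum_z\ket{z}^{\ox m}$.

For $j\le r$, open the trees of height at most $j$. All their parties now hold $z$. Every other party has held $z$, or $y_{h-1}(z)$ with $h-1\ge j$, from the start. So everyone holds $y_j(z)$, and the state has the form
\[
 3^{-\ell_j/2}\sum_y\ket{y}^{\ox m}\ox\ket{\vartheta_y}
\]
with unit vectors $\vartheta_y$. With $\ell_{r+1}=\ell$, this also describes the case $j=r+1$. The value $y$ is uniform and independent of the transcript, so it is a perfect key of $\ell_j\log3$ bits. The pair $(y,U)$ is uniform, which gives the same net CR rate.

For GHZ states we use the sorting argument of \cite[Sec.~III]{SW}, which needs no communication. On $n$ copies, each party measures the type of $y^n$. Controlled on its copy of $y^n$, it then permutes its $n$ shares of $\vartheta_{y_1},\dots,\vartheta_{y_n}$ by a fixed rule that sorts $y^n$. The residual state now depends only on the type, and what remains is a uniform GHZ state over the type class. With probability tending to one, the class has $3^{\ell_jn-o(n)}$ elements. Cutting it into blocks of size $2^k$, and discarding the block index, yields $\Gamma_m^{\ox k}$ with vanishing error at any rate $k/n$ below $\ell_j\log3$.

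Since $\ell_j\log3\ge\alpha_j\log d$, all lower bounds follow. By (\ref{eq:state}), the Schmidt rank of $\psi$ between one tree and the remaining parties is at most $d$. Together with (\ref{eq:cut}), this completes the proof of 1).

\emph{Converse for key and CR.} By Lemma~\ref{lem:list}, a $j$-round protocol with error $\epsilon_n$ satisfies
\[
 \Pr\{K_1\in\cL_U\}\ge1-\epsilon_n-3m\,d^{-n}.
\]
For a secret key, the left hand side is at most $\epsilon_n+\Delta/|\cK|$. For CR, it is at most $\Pr\{K_1\in\bigcup_u\cL_u\}\le\epsilon_n+|\cU|\Delta/|\cK|$. In both cases the asymptotic rate is at most $\lim_n\frac1n\log\Delta=(\alpha_j+\varepsilon)\log d$.

\emph{Converse for GHZ states.} Let $\rho_u$ be the subnormalised output on the branch $u$. Apply Lemma~\ref{lem:list} to the protocol followed by measurements in the computational basis, with $\cK=\{0,1\}^k$. Split $\Gamma_m^{\ox k}=2^{-k/2}\sum_\kappa\ket{\kappa}^{\ox m}$ into the parts $\Gamma_u'$ and $\Gamma_u''$ with $\kappa\in\cL_u$ and $\kappa\notin\cL_u$. Then $\|\Gamma_u'\|^2\le\Delta2^{-k}$ and $\proj{\Gamma_u''}\le\sum_{\kappa\notin\cL_u}\proj{\kappa}^{\ox m}$. The fidelity is therefore at most
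\[
 2\sum_u\bra{\Gamma_u'}\rho_u\ket{\Gamma_u'}+2\sum_u\bra{\Gamma_u''}\rho_u\ket{\Gamma_u''}\le2\Delta2^{-k}+6m\,d^{-n}.
\]
This proves 3), and with it the remaining upper bound in 2).
\end{IEEEproof}

\section{Conclusion}
\label{sec:end}

The optimality of a single round, which holds for the classical sources of \cite{CN} and for bipartite pure states, fails for multipartite pure states by an arbitrarily large factor. The same is true of any fixed number of rounds. The states that show this are easy to distill once enough rounds are allowed: they attain the entropy bound (\ref{eq:cut}) on a single copy and without error. For these states, collective operations on any number of copies cannot make up for one missing round.

\medskip
\begin{example}
Take $r=1$ and $\alpha_0=\alpha_1=0$. The obstruction comes from the trees of height two. The leaves hold $z$ under one-time pads, the middle parties hold the pads, and all of these systems are rotated by unitaries known to the root. In the first round the root announces the unitaries, and in the second the middle parties announce the pads. With only one round, the middle parties must speak before they can read the pads. From (\ref{eq:parameters}) we get $g_0,q_0=O(\varepsilon^{-1})$, $g_1,q_1=O(\varepsilon^{-4})$ and $Q=O(\varepsilon^{-8})$, so that $m=O(\varepsilon^{-18})$. For this family, every non-interactive protocol, and also the regularised bound (\ref{eq:CO}), reaches only a fraction $O(m^{-1/18})$ of the GHZ capacity. We have not tried to optimise the exponent.
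\end{example}

\medskip
Our theorem needs many parties and large local dimensions, both depending on $r$ and $\varepsilon$. It leaves open how much interaction can gain for three parties, and in particular for the W state and the determinant state considered in \cite{SW}. It also leaves open whether a single finite-dimensional pure state can require unboundedly many rounds to reach its capacity. Finally, we do not know whether $C_{\GHZ}$ itself, with unlimited interaction, can be an arbitrarily small fraction of the bound (\ref{eq:cut}). Our induction spends one level of the tree on each round, so it does not address that question.

\appendix

\section*{Splitting a superposition with random phases}

Let $\cX$ be a set of size $N$, and let $s=(s_x)_{x\in\cX}$ be a random vector satisfying (\ref{eq:phases}). For a vector $\Omega=\sum_x\ket{x}^R\ox w_x$ with $w_x\in H_0\ox H_1\ox\dots\ox H_g$ and $g\ge2$, we write
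\[
 \Omega(s)=\sum_xs_xw_x .
\]
By (\ref{eq:phases}) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:basic}
 \EE\,\Omega(s)^{H_a}=\Omega^{H_a},\qquad\Omega(s)^{H_a}\le N\,\Omega^{H_a}.
\end{equation}

We first show that two receivers who know $s$ cannot both verify that it is present. This is a monogamy statement of the kind used in unclonable encryption \cite{BBC,ARS,Ragavan}. The exchange of commuting factors in (\ref{eq:exchange}) is a borrowed idea: an estimate of this type underlies the operator form of weak monotonicity \cite{LKH}, and its combination with orthogonality is modelled on \cite{ARS,Ragavan}.

\medskip
\begin{lemma}[Two receivers]
\label{lem:two}
Let $0\le A_s\le\1$ act on $H_1$ and $0\le B_s\le\1$ on $H_2$, with means $\bar A$ and $\bar B$. Let $\zeta>0$. If $\bra\Omega\bar A\ket\Omega$ and $\bra\Omega\bar B\ket\Omega$ are both at most $\zeta\|\Omega\|^2$, then
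\[
 \EE\,\bra{\Omega(s)}A_s\ox B_s\ket{\Omega(s)}\le8\zeta^{1/3}\|\Omega\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Assume $\|\Omega\|=1$. Let $P_s=\sum_{x,y}\overline{s_x}s_y\ket{x}\!\bra{y}$, which is a positive semidefinite operator on $R$ with mean $\1$. Omitting identity factors, define
\[
 X=\EE\,P_s\ox A_s\ox B_s,\qquad X_A=\EE\,P_s\ox A_s,\qquad X_B=\EE\,P_s\ox B_s .
\]
We must bound $\bra\Omega X\ket\Omega$. Note that $0\le X\le X_A\le\1$ and $X\le X_B\le\1$.

Suppose first that $\bar A\le\mu\1$ and $\bar B\le\mu\1$. Put
\[
 Y_A=X_A-\bar A=\sum_{x,y}\ket{x}\!\bra{y}\ox A_{xy},
\]
where $A_{xx}=0$ and $A_{xy}=\EE\,\overline{s_x}s_yA_s$ for $x\ne y$. Then $A_{xy}^\dagger=A_{yx}$ and $\|Y_A\|\le1$. By (\ref{eq:phases}) and Bessel's inequality, every vector $\xi$ satisfies
\[
 \sum_{x,y}\|A_{xy}\xi\|^2\le\EE\|A_s\xi\|^2\le\mu\|\xi\|^2.
\]
Define $Y_B$ and $B_{xy}$ in the same way. Let $\xi=\sum_x\ket{x}\ox\xi_x$ and $\xi'=\sum_y\ket{y}\ox\xi_y'$. Since the $A_{xv}$ commute with the $B_{vy}$,
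\begin{equation}
\label{eq:exchange}
 |\bra{\xi}Y_AY_B\ket{\xi'}|=\Bigl|\sum_{x,v,y}\bigl\langle B_{yv}\xi_x\big|A_{xv}\xi_y'\bigr\rangle\Bigr|
 \le\Bigl(\sum_{x,v,y}\|B_{yv}\xi_x\|^2\Bigr)^{\frac12}\Bigl(\sum_{x,v,y}\|A_{xv}\xi_y'\|^2\Bigr)^{\frac12}\le\mu\|\xi\|\|\xi'\|.
\end{equation}
Hence $X_AX_B=\bar AX_B+Y_A\bar B+Y_AY_B$ has norm at most $3\mu$. By Lemma~\ref{lem:douglas} there are contractions $C,C'$ with $X^{1/2}=C^\dagger X_A^{1/2}=X_B^{1/2}C'$. Therefore
\[
 \|X\|^2\le\|X_A^{1/2}X_B^{1/2}\|^2=\|X_B^{1/2}X_AX_B^{1/2}\|\le\|X_AX_B\|\le3\mu,
\]
where we used that $\|X_B^{1/2}X_AX_B^{1/2}\|$ is the spectral radius of $X_AX_B$.

In general, let $\Pi_A$ and $\Pi_B$ be the spectral projectors of $\bar A$ and $\bar B$ for the interval $[0,\mu]$, and put $\Pi=\Pi_A\ox\Pi_B$. The case just treated, applied to $\Pi_AA_s\Pi_A$ and $\Pi_BB_s\Pi_B$, gives $\|\Pi X\Pi\|\le\sqrt{3\mu}$. Markov's inequality gives $\|(\1-\Pi)\Omega\|^2\le2\zeta/\mu$. Thus
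\[
 \|X^{1/2}\Omega\|\le(3\mu)^{1/4}+\sqrt{2\zeta/\mu}.
\]
Choose $\mu=\zeta^{2/3}$, and note that $(3^{1/4}+\sqrt2)^2<8$.
\end{IEEEproof}

\medskip
The next lemma is the one used in the round elimination. For large $N$ it says that, up to an exponentially small remainder, a superposition with $n$ independent phase vectors is a sum of $g$ terms, in the $a$-th of which the system $H_a$ is dominated by a modest multiple of its dephased version. Nothing is assumed about the vectors $w_x$.

\medskip
\begin{lemma}[Splitting]
\label{lem:split}
Let $s_1,\dots,s_n$ be independent random vectors satisfying (\ref{eq:phases}). Let $\Omega=\sum_{x\in\cX^n}\ket{x}\ox w_x$ with $w_x\in H_0\ox\dots\ox H_g$ and $g\ge2$. Then there is a decomposition
\[
 \sum_{x\in\cX^n}s_{1,x_1}\cdots s_{n,x_n}\,w_x=\omega_0+\omega_1+\dots+\omega_g,
\]
depending on $s_1,\dots,s_n$, such that for all $a\in[g]$ and all values of the phases
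\[
 \omega_a^{H_a}\le2^{(4g+3)n}N^{3n/g}\,\Omega^{H_a},\qquad\text{and}\qquad\EE\|\omega_0\|^2\le2^{(4g+3)n}N^{-n/(3g^2)}\|\Omega\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda=N^{1/g}$. We write $[\,\cdot\,]$ in exponents for the indicator of a condition.

\emph{One copy.} For $n=1$, we claim that $\Omega(s)=\sum_{I\subseteq[g]}\Omega_I(s)$, where
\begin{equation}
\label{eq:onecopy}
 \Omega_I(s)^{H_a}\le4^g\lambda\,N^{[a\in I]}\,\Omega^{H_a}\quad(a\in[g]),\qquad
 \EE\|\Omega_I(s)\|^2\le8\cdot4^g\lambda^{-[|I|\ge2]/3}\,\|\Omega\|^2 .
\end{equation}
Fix $a$ and $s$, and let $\sigma=\Omega^{H_a}$ and $\rho=\Omega(s)^{H_a}$. We use a smoothing operator as in \cite{DR},
\[
 G_a=(\lambda\sigma)^{1/2}(\lambda\sigma+\rho)^{-1/2},\qquad F_a=\1-G_a,
\]
with the inverse taken on the support. Then $\|G_a\|\le1$ and $\|F_a\|\le2$. Using (\ref{eq:basic}) and $\lambda\le N$,
\begin{equation}
\label{eq:FG}
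 G_a\rho G_a^\dagger\le\lambda\sigma,\qquad F_a\rho F_a^\dagger\le2\rho+2G_a\rho G_a^\dagger\le4N\sigma .
\end{equation}
Moreover,
\begin{equation}
\label{eq:Fsmall}
 \lambda\Tr\sigma F_a^\dagger F_a\le\bigl\|F_a(\lambda\sigma+\rho)^{1/2}\bigr\|_2^2=\bigl\|(\lambda\sigma+\rho)^{1/2}-(\lambda\sigma)^{1/2}\bigr\|_2^2\le\Tr\rho .
\end{equation}
In the last step we expanded the square and used $(\lambda\sigma+\rho)^{1/2}\ge(\lambda\sigma)^{1/2}$. Define
\[
 \Omega_I(s)=\Bigl(\bigotimes_{a\in I}F_a\ox\bigotimes_{a\in[g]\setminus I}G_a\Bigr)\Omega(s).
\]
These vectors sum to $\Omega(s)$. The operators acting outside $H_a$ have total norm at most $2^{g-1}$, so they increase the marginal on $H_a$ by at most a factor $4^{g-1}$ in the operator order. With (\ref{eq:FG}), this proves the first bound in (\ref{eq:onecopy}).

For $|I|\le1$, the second bound follows from $\|\Omega_I(s)\|\le2^g\|\Omega(s)\|$ and $\EE\|\Omega(s)\|^2=\|\Omega\|^2$. If $I$ contains distinct indices $a,a'$, put $A_s=F_a^\dagger F_a/4$ and $B_s=F_{a'}^\dagger F_{a'}/4$. Then
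\[
 \|\Omega_I(s)\|^2\le4^g\bra{\Omega(s)}A_s\ox B_s\ket{\Omega(s)}.
\]
Averaging (\ref{eq:Fsmall}) over $s$ shows that Lemma~\ref{lem:two} applies to $H_a,H_{a'}$ with $\zeta=1/\lambda$. This proves (\ref{eq:onecopy}).

\emph{Many copies.} Write $R=R_1\ox\dots\ox R_n$. Apply (\ref{eq:onecopy}) to $R_1$ and $s_1$, counting $R_2,\dots,R_n$ as part of $H_0$. Apply it again to each resulting vector, now with $R_2$ and $s_2$, and continue in this way. The vectors that are split at step $t$ depend only on $s_1,\dots,s_{t-1}$, and so are independent of $s_t$. By linearity, the vector in the statement is the sum of the $2^{gn}$ final vectors $\Omega_{\mathbf I}$, where $\mathbf I=(I_1,\dots,I_n)$. Iterating (\ref{eq:onecopy}) gives
\[
 \Omega_{\mathbf I}^{H_a}\le(4^g\lambda)^nN^{\#\{t:\,a\in I_t\}}\,\Omega^{H_a},\qquad
 \EE\|\Omega_{\mathbf I}\|^2\le(8\cdot4^g)^n\lambda^{-\#\{t:\,|I_t|\ge2\}/3}\,\|\Omega\|^2 .
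\]

Let $\omega_0$ be the sum of those $\Omega_{\mathbf I}$ for which $|I_t|\ge2$ at more than $n/g$ positions $t$. Each of them has expected squared norm at most $(8\cdot4^g)^nN^{-n/(3g^2)}\|\Omega\|^2$.

For any other $\mathbf I$, there is an $a\in[g]$ such that $I_t=\{a\}$ at no more than $n/g$ positions, and hence $\#\{t:a\in I_t\}\le2n/g$. We include $\Omega_{\mathbf I}$ in $\omega_a$ for the smallest such $a$. Its marginal on $H_a$ is at most $4^{gn}N^{3n/g}\Omega^{H_a}$.

Finally, if $\xi=\xi_1+\dots+\xi_k$, then $\proj{\xi}\le k\sum_i\proj{\xi_i}$. Summing at most $2^{gn}$ vectors therefore multiplies each of the two bounds by at most $4^{gn}$, which gives the lemma.
\end{IEEEproof}

\medskip
We end with the two known facts that were used above.

\medskip
\begin{lemma}[Unitary $2$-designs \cite{Chau,GAE}]
\label{lem:design}
For every prime power $D$ there is a family of $D^5-D^3$ unitaries on $\CC^D$ whose uniform average of $W^{\ox2}(\cdot)W^{\dagger\ox2}$ equals the Haar average. Consequently, let $W$ be a tensor product of independent elements of such families on $k$ systems of dimension at least $3$. Then for every unit vector $\xi$ and every operator $L$,
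\[
 \EE\|LW\xi\|^2=\nu(L),\qquad\EE\|LW\xi\|^4\le3^k\nu(L)^2 .
\]
\end{lemma}

\begin{IEEEproof}
The first sentence is the cited result. A $2$-design is a $1$-design, which gives the equality. For the inequality, let $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces of $\CC^D\ox\CC^D$. Averaging over one system maps a positive operator $\rho$, which may act on further systems, to
\[
 \sum_\pm\frac{\Pi_\pm}{\Tr\Pi_\pm}\ox\Tr_{12}(\Pi_\pm\rho)\le\frac{2}{D(D-1)}\,\1\ox\Tr_{12}\rho\le\frac{3}{D^2}\,\1\ox\Tr_{12}\rho .
\]
Applying this to all $k$ systems shows that $\EE\,(W\proj{\xi}W^\dagger)^{\ox2}$ is at most $3^k$ times the maximally mixed state.
\end{IEEEproof}

\medskip
\begin{lemma}[Douglas \cite{Douglas}]
\label{lem:douglas}
If $AA^\dagger\le BB^\dagger$, then $A=BC$ for some $C$ with $\|C\|\le1$. In particular, if $\omega\in H\ox H'$ and $\Omega\in H\ox H''$ satisfy $\omega^H\le\Lambda\Omega^H$, then $\omega=\sqrt\Lambda(\1\ox\Xi)\Omega$ for a contraction $\Xi:H''\to H'$. \hfill\IEEEQED
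\end{lemma}

\end{document}
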